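# How Many Bags Does Moment Matching Need? Stopping Orders and Optimal Rates for Structured Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching (LLP-MM) learns a classifier from label proportions by fitting factorial moments of the label counts. Its population solution sets are known to shrink as the order grows. We ask at which order they stop shrinking, and what that order costs in data. For every bag distribution on a finite instance space and almost every class posterior, we determine the stopping order $s^*$ to within one, and often exactly. It is governed by the density of the column matroid of the bag design. When bags of fixed composition grow to size $m$, every learning method needs on the order of $m^{s^*-2}$ bags, and every nonnegative integer exponent occurs. LLP-MM with cross-entropy, fixed weights and any fixed order $s\ge s^*$ attains the optimal dependence on both bag size and accuracy. With squared error, it can fail at sample sizes where cross-entropy succeeds.

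## 1 Introduction

In learning from label proportions (LLP), instances come in bags and only the class counts of each bag are observed. For randomly formed bags, the number of bags required is essentially independent of the bag size (Busa-Fekete et al., 2025; Applebaum et al., 2025). Bags defined by regions or grouping keys are not random, however, and their mean proportions may leave the classifier undetermined.

Ma et al. (2026) proposed LLP-MM for such structured bags. It matches factorial moment tensors up to an order $s$. They proved that its population minimizers form a chain
$$\mathcal F^{(1)}\supseteq\mathcal F^{(2)}\supseteq\cdots,$$
and left guarantees for the classifier itself open. We ask: **where does this chain stop, and how many bags are needed to reach its end?**

The answers are linked. The chain stops at an order determined, to within one, by the linear dependencies among the instances' bag memberships. That order, minus two, is the exponent of the bag size in the sample complexity.

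Ecological regression (Goodman, 1953) treats designs of full column rank, where the first order suffices. Fishman et al. (2026) discuss recovery from the full law of an aggregate, up to permutation or under a full-rank design. For a single bag, identification is related to recovery from power sums (Melánová et al., 2021), to mixtures with known weights (Lindberg et al., 2021), and to secant varieties (Blomenhofer and Casarotti, 2023; Massarenti and Mella, 2024). We use a single-bag dimension count only as a tool; our subject is arbitrary overlapping bags.

The closest statistical precedent is the theory of Gaussian latent-variable models at low signal-to-noise ratio. There, the first identifying moment sets the sample complexity (Abbe et al., 2018; Bandeira et al., 2023), and suitably weighted moment matching approximates maximum likelihood (Katsevich and Bandeira, 2023; Balanov et al., 2026). We show that the bag size plays the role of the noise variance, and that the cross-entropy loss supplies adequate weights on its own.

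We make three contributions:

- We locate the stopping order for every design and every number of classes (Theorem 3.1).
- We prove matching upper and lower bounds on the number of bags, with the upper bound attained by LLP-MM itself (Theorems 3.2 and 3.3).
- We separate the two losses suggested for LLP-MM (Proposition 3.4).

## 2 Preliminaries

### 2.1 Structured Bags

Let the instance space be $[N]$, let there be $q\ge2$ classes, and put $d=q-1$. A classifier $f$ assigns a probability vector $f_x$ to each $x\in[N]$. Using the first $d$ probabilities as coordinates, we regard the class $\mathcal F$ of all classifiers as a compact subset of $\mathbb R^{dN}$, with Euclidean norm $|\cdot|$. The true posterior is $f^*$, and "almost every" refers to Lebesgue measure.

A *design* consists of a matrix $A\in\mathbb N^{K\times N}$ and probabilities $\pi_1,\dots,\pi_K>0$. The columns $a_x$ of $A$ are nonzero, and all row sums equal $m_0$. At *scale* $L\ge1$, a bag of type $i$ contains $LA_{ix}$ copies of instance $x$, so its size is $m=Lm_0$. Scale one already describes every distribution of equal-sized bags on a finite instance space. Increasing $L$ enlarges the bags without changing their composition.

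We observe $n$ independent bags. Each has type $i$ with probability $\pi_i$, and its labels are drawn independently according to $f^*$. Only the type and the count vector $Z$ are revealed.

Instances with equal columns are *twins*. Exchanging their posteriors does not change the law of the data. We therefore measure error by
$$\operatorname{err}(f,f')=\min_{\varsigma}|f-f'\circ\varsigma|,$$
where $\varsigma$ ranges over permutations with $a_{\varsigma(x)}=a_x$ for all $x$.

### 2.2 Moment Matching

The factorial moment tensor $M_z^{(r)}$ of a count vector $z$ is the law of $r$ labels drawn without replacement:
$$M_z^{(r)}(y_1,\dots,y_r)=\frac1{(m)_r}\prod_{l=1}^r\big(z_{y_l}-\#\{l'<l:y_{l'}=y_l\}\big),\tag{1}$$
where $(m)_r=m(m-1)\cdots(m-r+1)$. The classifier-induced tensor $M^{(r)}_{f,i}$ is the expectation of $M_Z^{(r)}$ for a bag of type $i$ labelled according to $f$.

Given an order $s\le m$ and weights $\lambda_r>0$, LLP-MM returns a minimizer $\hat f\in\mathcal F$ of
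$$\frac1n\sum_{t=1}^n\sum_{r=1}^s\lambda_r\,\mathcal L\big(M^{(r)}_{Z_t},M^{(r)}_{f,i_t}\big).\tag{2}$$
The loss $\mathcal L$ is cross-entropy or squared error. For either loss, the population minimizers are the classifiers whose tensors of orders at most $s$ agree with those of $f^*$ (Ma et al., 2026, Appendix D).

## 3 Stopping Orders and Sample Complexity

### 3.1 Solution Sets from a Power-Sum Perspective

Let $v_s(p)$ list the nonconstant monomials of degree at most $s$ in $p\in\mathbb R^d$, and define
$$\Phi_s(f)=\sum_x a_x\otimes v_s(f_x).$$
By Newton's identities (Lemma A.1), the population solution set is
$$\mathcal F^{(s)}=\{f\in\mathcal F:\Phi_s(f)=\Phi_s(f^*)\}.$$
It does not depend on the scale. We use this formula for all $s\ge1$ and put $\mathcal F^{(0)}=\mathcal F$.

The intersection $\mathcal F^{(\infty)}$ consists of the classifiers with
$$\sum_xa_x\delta_{f_x}=\sum_xa_x\delta_{f^*_x}.$$
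If $f^*$ takes $N$ distinct values, comparing atoms shows that these are exactly its permutations among twins.

Two orders will matter:

- The *stopping order* $s^*=s^*(f^*)$ is the least $s\ge1$ with $\mathcal F^{(s)}=\mathcal F^{(\infty)}$.
- The *finiteness order* $s_{\rm fin}$ is the least $s$ for which the differential $d\Phi_s$ is injective somewhere. For almost every $f^*$, it is the first order at which $\mathcal F^{(s)}$ is finite (Lemma A.2).

### 3.2 A Second-Order Illustration

Take $q=2$, and arrange four instances in a $2\times2$ table. The bag types are the rows $\{1,2\},\{3,4\}$ and the columns $\{1,3\},\{2,4\}$.

First-order matching cannot distinguish $f^*$ from $f^*+tu$, where $u=(1,-1,-1,1)$. For $t\ne0$, matching the sums of squares requires
$$-t=f^*_1-f^*_2=f^*_4-f^*_3=f^*_1-f^*_3=f^*_4-f^*_2.$$
This fails for almost every $f^*$, so $s^*=2$. There are four unknowns and three independent bags, and the relevant quantity turns out to be the ratio $4/3$.

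### 3.3 General Designs

Define the *density* of the design and the *capacity* of order $s$ by
$$\rho=\max_{\emptyset\ne S\subseteq[N]}\frac{|S|}{\operatorname{rank}A_S},\qquad \tau(s)=\frac1d\left[\binom{d+s}{s}-1\right],$$
where $A_S$ consists of the columns in $S$. Let $s_0$ be the least $s\ge1$ with $\tau(s)\ge\rho$.

**Theorem 3.1 (Stopping order).** *For every design, every $q\ge2$ and almost every $f^*$,*
$$s_0\le s_{\rm fin}\le s^*\le s_0+1.$$
*Moreover:*

1. *If $\rho\le\lceil\tau(s_0)\rceil-d$, then $s^*=s_0$.*
2. *If $q=2$, then $s_{\rm fin}=\lceil\rho\rceil$. If in addition $\rho$ is not an integer, then $s^*=\lceil\rho\rceil$.*

In particular, no classifier other than the twin permutations of $f^*$ survives order $s_0+1$, however large the bags are. Section 4 shows that both $s_0$ and $s_0+1$ can occur with positive measure for the same design.

### 3.4 Statistical Analysis

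The constants below may depend on the design, on $q$ and on $f^*$. They do not depend on $L$, $n$ or the accuracy $\varepsilon$.

**Theorem 3.2 (Cross-entropy moment matching).** *For almost every $f^*$ the following holds. Fix $s\ge s^*$, positive weights and $\delta\in(0,1)$. There is a constant $C$ such that, for all $m\ge s$ and $n\ge C\max\{1,m^{s^*-2}\}$, with probability at least $1-\delta$ every minimizer of (2) with cross-entropy satisfies*
$$\operatorname{err}(\hat f,f^*)\le C\sqrt{\frac{m^{s_{\rm fin}-2}}{n}}.$$

**Theorem 3.3 (Lower bound for all methods).** *For almost every $f^*$ there is $c>0$ with the following property. If $0<\varepsilon\le c$ and*
$$n\le c\max\{m^{s^*-2},\ m^{s_{\rm fin}-2}\varepsilon^{-2}\},$$
*then there is $f\in\mathcal F$ such that every estimator has error at least $\varepsilon$ with probability at least $1/3$ under one of $f^*$ and $f$.*

In this sense, the sample complexity is
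$$n=\Theta\big(1+m^{s^*-2}+m^{s_{\rm fin}-2}\varepsilon^{-2}\big).$$
The middle term pays for excluding distant solutions, and the last term pays for local accuracy. The lower bound also applies to maximum likelihood, so the full Poisson multinomial likelihood cannot improve these rates.

Theorem 3.2 needs no knowledge of $s^*$ beyond an upper bound, and its weights do not vary with $m$. This is delicate, because the order-$k$ signal enters the tensors at size $m^{1-k}$, which can be far below the sampling noise of lower orders. The proof shows that cross-entropy keeps this noise from overwhelming the signal. Squared error need not do so.

**Proposition 3.4 (Squared error).** *Take the design of Section 3.2 with equally likely types, $s=2$ and any fixed positive weights. Let $n\to\infty$ and $n/m\to0$. For almost every $f^*$, the cross-entropy minimizer converges in probability to $f^*$, and the squared-error minimizer does not.*

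## 4 Examples

**Grouping keys.** Let $q=2$, and let the bag types be the rows and columns of a $k\times k$ table, with $k\ge2$. The columns of $A$ represent the cycle matroid of $K_{k,k}$. A connected subgraph with $a$ and $b$ vertices on the two sides has rank $a+b-1$ and at most $ab$ edges. Hence $\rho=k^2/(2k-1)$, which is not an integer, and
$$s^*=s_{\rm fin}=\lfloor k/2\rfloor+1.$$
There are no twins. The whole classifier is therefore learnable, with $\Theta(m^{\lfloor k/2\rfloor-1}/\varepsilon^2)$ bags. Every nonnegative integer exponent occurs.

**Disjoint bags.** If the bag types are disjoint sets of $m_0$ instances, then $\rho=m_0$. What can be identified is the multiset of posteriors in each bag. For $q=10$, Theorem 3.1 gives the following table.

| $s$ | $\tau(s)$ | Values of $m_0$ guaranteed to have $s^*=s$ |
|---|---|---|
| 3 | $219/9$ | $7$ to $16$ |
| 4 | $714/9$ | $25$ to $71$ |
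| 5 | $2001/9$ | $80$ to $214$ |

The bag sizes $16,32,64,128$ used by Ma et al. thus have stopping orders $3,4,4,5$. For $q=100$, order three suffices whenever $m_0\le1636$.

**Both orders occur.** Let $q=2$ and $A=(1\ \ 2)$, so that $s_0=2$. The first two moment equations have two solutions: $f^*$ and its reflection about the bag mean. The reflection lies in $\mathcal F$ near $f^*=(0.6,0.5)$, but not near $f^*=(0.9,0.1)$. The stopping orders there are $3$ and $2$, respectively.

**Exceptional posteriors.** Let $q=2$. Use the bags $\{x_j,x'_j\}$ for $j\le t$ and the bag $\{x_1,\dots,x_t\}$, with multiplicities that equalize their sizes. Here $\rho\le2$, so $s^*\le3$ almost everywhere.

Now take two polynomials of degree $t$ that differ by a nonzero constant and have all their roots in $(0,1)$. Assign the roots of the first to the $x_j$ and those of the second to the $x'_j$. Swapping every pair gives a classifier in $\mathcal F^{(t-1)}\setminus\mathcal F^{(t)}$. The qualifier "almost every" therefore cannot be dropped.

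## 5 Conclusion

The density of a bag design determines, to within one, the order at which moment matching stops removing solutions. That order fixes the number of bags that any method needs, and cross-entropy moment matching achieves this number up to constants.

Our results concern finite instance spaces, fixed designs and global minimizers. Their constants deteriorate near exceptional posteriors. Restricted hypothesis classes, and the exact value of $s^*$ in the cases where Theorem 3.1 allows two values, remain to be studied.

## A Basic Properties of the Moment Map

**Lemma A.1.** *Let $1\le k\le m$ and $f,f'\in\mathcal F$.*

*(a) The tensors of $f$ and $f'$ of orders at most $k$ agree if and only if $\Phi_k(f)=\Phi_k(f')$. If $\Phi_{k-1}(f)=\Phi_{k-1}(f')$, then*
$$|\Phi_k(f)-\Phi_k(f')|=O\Big(m^{k-1}\max_i\|M^{(k)}_{f,i}-M^{(k)}_{f',i}\|_2\Big).$$

*(b) The order-$k$ cumulants of $Z$ under $f$ and $f'$ differ by $O(m|\Phi_k(f)-\Phi_k(f')|)$.*

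*Proof.* For $t\in\mathbb R^q$, we have $\langle M^{(k)}_{f,i},t^{\otimes k}\rangle=k!\,e_k/(m)_k$. Here $e_k$ is the elementary symmetric polynomial in the $m$ numbers $\langle f_x,t\rangle$, taken over the bag. By Newton's identities, $e_k$ equals $(-1)^{k-1}/k$ times the $k$th power sum, plus a polynomial in the lower power sums. If the lower power sums agree, then
$$M^{(k)}_{f,i}-M^{(k)}_{f',i}=\frac{(-1)^{k-1}(k-1)!\,L}{(m)_k}\sum_xA_{ix}\big(f_x^{\otimes k}-f_x'^{\otimes k}\big).$$
Induction on $k$ gives (a). For (b), cumulants add over the bag, and an order-$k$ cumulant of a one-hot label is a polynomial of degree at most $k$ in its probability vector. ∎

We use the following standard facts (Bochnak et al., 1998):

- A real variety is a manifold near each nonsingular point.
- The dimension of a semialgebraic set is unchanged by Zariski closure, and semialgebraic maps do not increase it.
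- A semialgebraic relation admits a semialgebraic selection, which is smooth outside a set of smaller dimension.

**Lemma A.2.** *Almost every $f^*$ is interior to $\mathcal F$, takes distinct values, and satisfies the following for every $k$.*

*(a) Whenever $|\Phi_k(f)-\Phi_k(f^*)|$ is sufficiently small, there is $\tilde f$ with*
$$\Phi_k(\tilde f)=\Phi_k(f),\qquad |\tilde f-f^*|=O(|\Phi_k(f)-\Phi_k(f^*)|).$$

*(b) If $k<s_{\rm fin}$, then $\mathcal F^{(k)}$ contains a nonconstant smooth curve through $f^*$.*

*(c) If $k\ge s_{\rm fin}$, then $\mathcal F^{(k)}$ is finite and interior to $\mathcal F$, and $d\Phi_k$ is injective at each of its points.*

*Proof.* The Zariski closure $Y$ of $\Phi_k(\mathbb R^{dN})$ is irreducible, and its dimension $t$ is the maximal rank of $d\Phi_k$. The preimage of a proper subvariety of $Y$ is null. So for almost every $f^*$, the point $\Phi_k(f^*)$ is nonsingular in $Y$ and $d\Phi_k(f^*)$ has rank $t$. Near $f^*$, the map is then a submersion onto the manifold $Y$. This gives (a), and it gives (b) when $t<dN$.

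Suppose $t=dN$. The boundary of $\mathcal F$ and the set where $d\Phi_k$ is not injective both have dimension below $t$. Their images lie in a proper subvariety of $Y$, which $\Phi_k(f^*)$ avoids for almost every $f^*$. The fibre is then compact and discrete, which proves (c). ∎

## B Proof of Theorem 3.1

This appendix does not use equality of the row sums. Let $V_s$ be the space of polynomials on $\mathbb R^d$ of degree at most $s$, modulo constants. Its dimension is $d\tau(s)$.

For $G=(G_1,\dots,G_K)\in V_s^K$, write $G^x=\sum_iA_{ix}G_i$. The transpose of $d\Phi_s(f)$ is the map $G\mapsto(\nabla G^x(f_x))_x$.

Call the order $s$ *regular* if, for each $x$, the map
$$G\longmapsto\Big(\big(\nabla G^y(f_y)\big)_{y\in[N]},\ \nabla^2G^x(f_x)\Big)\tag{3}$$
is onto $\mathbb R^{dN}\times\mathrm{Sym}_d$ for some $f\in\mathbb R^{dN}$. It is then onto for generic $f$.

### B.1 Sufficient Conditions for Regularity

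The first lemma adapts the stationarity argument of Blomenhofer and Casarotti (2023, Lemma 3.2), which they trace to Ådlandsvik and Nenashev.

**Lemma B.1.** *Let $s\ge2$ and $1\le b\le\lceil\tau(s)\rceil-d$. There are $z_1,\dots,z_b\in\mathbb R^d$ such that $\nabla g(z_1),\dots,\nabla g(z_b)$ and $\nabla^2g(z_1)$ can be prescribed arbitrarily by some $g\in V_s$.*

*Proof.* Take $z_1=0$. Let $J\subseteq V_s^*$ be spanned by the first and second derivatives at $0$, and let $T_z$ be the space of first derivatives at $z$. For generic $w_1,w_2,\dots$ and $z$, put
$$E_k=J+T_{w_1}+\dots+T_{w_k},\qquad c_k=\dim(E_k\cap T_z).$$
The $c_k$ are nondecreasing, and $\dim E_{k+1}=\dim E_k+d-c_k$.

We claim that $c_k=c_{k+1}>0$ implies $E_k=V_s^*$. In this case $E_k\cap T_z=E_{k+1}\cap T_z$. By symmetry, this intersection is unchanged when any one $w_j$ is replaced by a fresh generic point. It therefore depends only on $z$, and is invariant under the stabilizer of $z$ in $GL_d$.

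A nonzero subspace of $T_z\cong\mathbb R^d$ invariant under this stabilizer contains the direction $z$. So every $g$ annihilated by $E_k$ satisfies $\langle z,\nabla g(z)\rangle=0$ for generic $z$. Such a $g$ is constant, which proves the claim.

If the lemma fails, then $c_k>0$ for some $k\le b-2$. By the claim, the sequence then increases strictly until it reaches $d$, at which point the span is all of $V_s^*$. Hence
$$d\tau(s)\le\Big[d+\binom{d+1}2\Big]+(b-2)d+\binom d2=d(b-1+d).$$
This contradicts $b\le\lceil\tau(s)\rceil-d$. ∎

The partition theorem of Edmonds (1965) says that the columns of $A$ can be split into $b$ linearly independent sets if and only if $\rho\le b$.

**Lemma B.2.** *(a) If $s\ge2$ and $\rho\le\lceil\tau(s)\rceil-d$, then $s$ is regular.*

*(b) Let $d=1$. If $\rho\le s$, then $d\Phi_s$ is generically injective. If $\rho<s$, then $s$ is regular.*

*Proof.* (a) Fix $x$, and put $b=\lceil\rho\rceil$. Partition the columns into independent sets $I_1,\dots,I_b$ with $x\in I_1$. Set $f_y=z_j$ for $y\in I_j$, using the points of Lemma B.1.

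All the values $\nabla G_i(z_j)$ and $\nabla^2G_i(z_1)$ can be prescribed freely. Since each $I_j$ is independent, so can the combinations $\nabla G^y(z_j)$ for $y\in I_j$. Since $a_x\ne0$, so can $\nabla^2G^x(z_1)$. Thus (3) is onto.

(b) In one variable, $g'$ can be prescribed at $s$ distinct points. The same partition argument gives the first assertion.

If $\rho<s$, then $|S|+1\le s\operatorname{rank}A_S$ for every nonempty $S$. The density therefore remains at most $s$ after duplicating the column $a_x$. Apply the first assertion to this enlarged matrix. For generic $(f_y)_{y\ne x}$, the map $G\mapsto((G^y)'(f_y))_{y\ne x}$ is onto, and on its kernel the polynomial $(G^x)'$ ranges over a space of dimension at least two.

Two linearly independent polynomials have a nonzero Wronskian. So for generic $f_x$, the pair $((G^x)'(f_x),(G^x)''(f_x))$ can be prescribed on this kernel. Hence (3) is onto. ∎

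### B.2 Regularity Implies Uniqueness

**Lemma B.3.** *Let $s\ge2$. Let $z_1(g),\dots,z_k(g)$ be distinct local branches of nondegenerate critical points of $g\in V_s$. If $\sum_jc_j=0$ and $\sum_jc_jz_j(g)=0$ on an open set, then every $c_j$ is zero.*

*Proof.* The identity extends analytically to complex $g$. Over a Zariski-open subset of $V_s\otimes\mathbb C$, the critical points form a finite unramified cover. There is nothing to prove if it has only one sheet.

Gradients at two distinct points can be prescribed arbitrarily, already by a quadratic. The triples $(g,z,z')$ with $z\ne z'$ both critical for $g$ therefore form a vector bundle over the set of such pairs. This variety is irreducible, so the monodromy group of the cover is doubly transitive.

The sum-zero subspace of a doubly transitive permutation representation is irreducible over $\mathbb C$. The sum-zero relations among all the branches form an invariant subspace of it. This subspace is proper, because two distinct branches are not equal. It is therefore zero. ∎

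The next proof starts as the stress-matrix argument for global rigidity does (Connelly, 2005). It then separates the columns by the differentiation device familiar from the Darmois–Skitovich theorem.

**Lemma B.4.** *If $s$ is regular, then $\mathcal F^{(s)}=\mathcal F^{(\infty)}$ for almost every $f^*$.*

*Proof.* Let $\Omega$ be the Zariski-open set of $f$ with distinct values at which all the maps (3) are onto. Put
$$\mathcal N(f)=\{G:\nabla G^x(f_x)=0\text{ for all }x\}.$$
This is the annihilator of the image of $d\Phi_s(f)$. For $f\in\Omega$, a generic element of $\mathcal N(f)$ has all its Hessians $\nabla^2G^x(f_x)$ invertible.

*Step 1: a second solution gives an identity between critical points.* Suppose the lemma fails. Semialgebraic selection gives a smooth map $\sigma$ on a nonempty open subset of $\Omega$ such that $\Phi_s(\sigma(u))=\Phi_s(u)$ and $\sigma(u)$ is never a twin permutation of $u$.

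Differentiating gives $d\Phi_s(\sigma(u))\,d\sigma=d\Phi_s(u)$. The right side is injective, so $d\sigma$ is invertible and $\mathcal N(\sigma(u))=\mathcal N(u)$. Choose $u^0$ with $w^0=\sigma(u^0)\in\Omega$. Then choose $G_0\in\mathcal N(u^0)$ whose Hessians are invertible at both $u^0$ and $w^0$.

For $G$ near $G_0$, the polynomial $G^x$ has unique critical points $u_x(G^x)$ near $u^0_x$ and $w_x(G^x)$ near $w^0_x$. They depend analytically on $G^x$. Since $G\in\mathcal N(u)=\mathcal N(\sigma(u))$, local uniqueness gives $w=\sigma(u)$. In particular, the first moments agree:
$$\sum_xa_x\otimes\big(u_x(G^x)-w_x(G^x)\big)=0.\tag{4}$$

*Step 2: the identity splits over parallel columns.* Group the columns into parallel classes $P$, writing $a_x=\omega_xa_P$ for $x\in P$. Critical points are unchanged when a polynomial is multiplied by a nonzero scalar. So (4) reads
$$\sum_Pa_P\otimes\psi_P(\langle a_P,G\rangle)=0,\qquad \psi_P(g)=\sum_{x\in P}\omega_x\big(u_x(g)-w_x(g)\big).$$

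Fix $P$. For each $P'\ne P$, choose $b_{P'}\in\mathbb R^K$ with $\langle a_{P'},b_{P'}\rangle=0$ and $\langle a_P,b_{P'}\rangle=1$. Differentiate successively in the directions $b_{P'}\otimes h_{P'}$, for arbitrary $h_{P'}\in V_s$. This removes every term except that of $P$. All derivatives of $\psi_P$ of some fixed order therefore vanish, so $\psi_P$ is locally a polynomial.

It is invariant under $g\mapsto tg$, and is hence constant. Replacing $g(z)$ by $g(z/t)$ multiplies it by $t$, so the constant is zero.

*Step 3: conclusion.* Collect coinciding branches in $\psi_P$. Its coefficients sum to zero, so Lemma B.3 gives
$$\sum_{x\in P}\omega_x\delta_{u^0_x}=\sum_{x\in P}\omega_x\delta_{w^0_x}.$$
Multiplying by $a_P$ and summing over $P$ shows that $w^0$ is a twin permutation of $u^0$. This is a contradiction. ∎

### B.3 Completing the Proof

If $s<s_0$, some set $S$ has $d|S|>d\tau(s)\operatorname{rank}A_S$. The $d|S|$ coordinates of $(f_x)_{x\in S}$ move $\Phi_s$ within a space of dimension $d\tau(s)\operatorname{rank}A_S$. So $d\Phi_s$ is nowhere injective, and $s_0\le s_{\rm fin}$. Lemma A.2(b) gives $s_{\rm fin}\le s^*$.

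If $s_0=1$, then $A$ has full column rank and $s^*=1$. If $s_0\ge2$, then
$$\tau(s_0+1)-\tau(s_0)=\frac1d\binom{d+s_0}{s_0+1}\ge\frac{(d+1)(d+2)}6\ge d.$$
Hence $\rho\le\tau(s_0+1)-d$, and Lemmas B.2(a) and B.4 give $s^*\le s_0+1$.

The same two lemmas, applied at order $s_0$, give assertion 1. Assertion 2 follows from Lemmas B.2(b) and B.4, since $\tau(s)=s$ when $d=1$. ∎

## C Proof of Theorem 3.2

Put $\theta=m^{-1/2}$ and $\eta_k=m^{k/2-1}n^{-1/2}$. The implicit constants below may depend on $s$, $\delta$ and the weights. They do not depend on the constant $C$ in the theorem, which we take large. Thus $n$ is large, and $\eta_1\le\dots\le\eta_{s^*}\le C^{-1/2}$.

### C.1 A Norm That Separates the Orders

Say that a function on $[q]^r$ has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. Define
$$\|h\|_\theta=\inf\Big\{\sum_{j=0}^r\theta^{-j}\|h_j\|_\infty:\ h=\sum_{j=0}^rh_j,\ \deg h_j\le j\Big\}.$$
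This norm is submultiplicative and satisfies $\|h\|_\infty\le\|h\|_\theta\le\theta^{-r}\|h\|_\infty$. If a tensor $\Gamma$ annihilates all functions of degree less than $k$, then
$$|\langle h,\Gamma\rangle|\le\theta^k\|h\|_\theta\|\Gamma\|_1.\tag{5}$$

Fix a type $i$ and an order $r\le s$. Let $\mu=m_0^{-1}\sum_xA_{ix}f^*_x\in\mathbb R^q$, and write $Z=m\mu+\sqrt m\,W$. By (1),
$$\frac{M^{(r)}_Z}{\mu^{\otimes r}}(y)=\frac{m^r}{(m)_r}\prod_{l=1}^r\Big(1+\theta\frac{W_{y_l}}{\mu_{y_l}}-\theta^2\sum_{l'<l}\frac{\mathbb I\{y_{l'}=y_l\}}{\mu_{y_l}}\Big).$$
In each factor, the term with $\theta$ has degree at most one in $y$, and the term with $\theta^2$ has degree at most two. Expanding in powers of $W$ gives
$$\frac{M^{(r)}_Z}{\mu^{\otimes r}}=\sum_{|\beta|\le r}W^\beta h_\beta,\tag{6}$$
where
$$\|h_\beta\|_\theta=O(1),\qquad \|h_0-1\|_\infty+\sum_{\beta\ne0}\|h_\beta\|_\infty=O(\theta).$$

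Under $f^*$, the vector $W$ is centred, and its cumulants of order $j\ge2$ are $O(m^{1-j/2})$. Its moments up to order $2s$ are therefore bounded.

Let $n_i$ be the number of observed bags of type $i$. By Chebyshev's inequality, the following event has probability at least $1-\delta$: every $n_i$ is at least $\pi_in/2$, and all empirical moments of $W$ up to order $s$, within each type, are within $O(n^{-1/2})$ of their expectations. We work on this event.

Let $\widehat M$ be the average of $M_Z^{(r)}$ over the bags of type $i$. Cross-entropy is linear in its first argument, so (2) equals
$$-\sum_{i,r}\frac{n_i}n\lambda_r\langle\widehat M,\log M_f\rangle,$$
where we suppress the indices $i,r$ on the tensors.

### C.2 Induction on the Order

We prove that, for $k=1,\dots,s^*$,
$$|\Phi_k(\hat f)-\Phi_k(f^*)|=O(\eta_k).\tag{7}$$
Assume (7) for all smaller orders.

*Step 1: a comparison classifier.* Lemma A.2(a) gives $\tilde f$ with
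$$\Phi_{k-1}(\tilde f)=\Phi_{k-1}(\hat f),\qquad|\tilde f-f^*|=O(\eta_{k-1}).$$
For $k=1$, take $\tilde f=f^*$. The classifier $\tilde f$ lies in $\mathcal F$, and its probabilities are bounded away from zero. So are the entries of $M_{\tilde f}$.

For every $j\le s$, we have $|\Phi_j(\tilde f)-\Phi_j(f^*)|=O(\eta_j)$. For $j<k$ this is the induction hypothesis. For $j\ge k$ it holds because $\Phi_j$ is Lipschitz on $\mathcal F$ and $\eta_{k-1}\le\eta_j$.

By Lemma A.1(b), the order-$j$ cumulants of $W$ under $\tilde f$ and $f^*$ differ by
$$O(m^{1-j/2}\eta_j)=O(n^{-1/2}).$$
The moments of $W$ under $\tilde f$ are consequently within $O(n^{-1/2})$ of the empirical moments.

*Step 2: the residual is small in the norm $\|\cdot\|_\theta$.* Write $M_{\tilde f}/\mu^{\otimes r}=1+h$. Averaging (6) gives
$$\big\|(\widehat M-M_{\tilde f})/\mu^{\otimes r}\big\|_\theta=O(n^{-1/2}),\qquad\|h\|_\theta=O(1),\qquad\|h\|_\infty=O(\theta).$$
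In the identity
$$\frac1{1+h}=\sum_{j<r}(-h)^j+\frac{(-h)^r}{1+h},$$
the last term has supremum norm $O(\theta^r)$. Hence $\|(1+h)^{-1}\|_\theta=O(1)$. By submultiplicativity,
$$\big\|\widehat M/M_{\tilde f}-1\big\|_\theta=O(n^{-1/2}).\tag{8}$$
In particular, the entries of $\widehat M$ are bounded away from zero.

*Step 3: comparing the losses.* Put $\Gamma=M_{\hat f}-M_{\tilde f}$. The tensors of $\hat f$ and $\tilde f$ agree below order $k$, and lower-order tensors are marginals of higher-order ones. So $\Gamma$ annihilates all functions of degree less than $k$.

The entries of $\Gamma/M_{\tilde f}$ lie in a fixed bounded interval. On that interval, $-\log(1+t)\ge-t+c_1t^2$ for some $c_1>0$. The loss of $\hat f$ is at most that of $\tilde f$, so for some $c_2>0$,
$$c_2\sum_{i,r}\frac{n_i}n\lambda_r\|\Gamma\|_2^2\le\sum_{i,r}\frac{n_i}n\lambda_r\big\langle\widehat M/M_{\tilde f}-1,\ \Gamma\big\rangle.$$
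By (5) and (8), the right side is $O(\theta^kn^{-1/2}\max_{i,r}\|\Gamma\|_2)$. Hence $\max_{i,r}\|\Gamma\|_2=O(\theta^kn^{-1/2})$.

Lemma A.1(a) now gives
$$|\Phi_k(\hat f)-\Phi_k(\tilde f)|=O(m^{k-1}\theta^kn^{-1/2})=O(\eta_k).$$
Together with Step 1, this proves (7).

### C.3 From Moments to the Classifier

The set $\mathcal F$ is compact and $\mathcal F^{(s^*)}=\mathcal F^{(\infty)}$. So, for large $C$, (7) with $k=s^*$ places $\hat f$ in any prescribed neighbourhood of $\mathcal F^{(\infty)}$.

By Lemma A.2(c), the map $\Phi_{s_{\rm fin}}$ is bi-Lipschitz near each point of this finite set. Applying (7) with $k=s_{\rm fin}$ gives $\operatorname{err}(\hat f,f^*)=O(\eta_{s_{\rm fin}})$. ∎

## D Proof of Theorem 3.3

Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The next lemma uses an expansion in finite differences, in the spirit of Roos (2002).

**Lemma D.1.** *Let $k\ge1$. Suppose that all probabilities of $f$ and $f'$ are at least $\gamma>0$, and that $\Phi_{k-1}(f)=\Phi_{k-1}(f')$. For each bag type, the Hellinger distance between the two count laws is $O(|f-f'|\,m^{1-k/2})$, with a constant depending only on $A,q,k$ and $\gamma$.*

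*Proof.* Identify a signed measure on count vectors with its generating polynomial in $t_1,\dots,t_q$. Put $\|\nu\|_P^2=\sum_z\nu(z)^2/P(z)$. Then $\|P\|_P=1$ for a probability law $P$, and $H(P,Q)\le\|Q-P\|_P$. The Cauchy–Schwarz inequality gives
$$\|\nu\nu'\|_{PP'}\le\|\nu\|_P\|\nu'\|_{P'}.\tag{9}$$

Let $p=\sum_cp_ct_c$ be a probability law, and let $c\le d$. The ratio of the coefficients of $(t_c-t_q)p^{\ell-1}$ and $p^\ell$ at $z$ is $(z_c/p_c-z_q/p_q)/\ell$. Computing its variance under the multinomial law gives
$$\|(t_c-t_q)p^{\ell-1}\|_{p^\ell}^2=\frac1\ell\Big(\frac1{p_c}+\frac1{p_q}\Big).\tag{10}$$

Let $P=\prod_x\langle f_x,t\rangle^{A_{ix}}$, and define $Q$ likewise from $f'$. The two count laws are $P^L$ and $Q^L$. Expand $P$ and $Q$ in the variables $t_q$ and $t_c-t_q$. By Newton's identities, their terms of degree less than $k$ in the differences agree. If $k>m_0$, this gives $P=Q$. Otherwise,
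$$Q-P=\sum_{|\beta|=k}g_\beta\prod_{c\le d}(t_c-t_q)^{\beta_c},\tag{11}$$
where each $g_\beta$ is homogeneous of degree $m_0-k$ and has coefficients $O(|f-f'|)$.

Consider the intermediate laws $\Pi_l=P^{L-l}Q^l$. For $l<L$, the product $P^{L-l-1}Q^l$ contains some linear factor $p$ at least $(L-1)/2$ times. Put
$$\ell=1+\Big\lfloor\frac{L-1}{2k}\Big\rfloor\ge\frac L{2k},$$
and write this product as $p^{k(\ell-1)}S$, where $S$ is a probability law.

Coefficientwise, $P\ge\gamma^{m_0}p^{m_0}$. Therefore
$$\Pi_l\ge\gamma^{m_0}\,p^{m_0-k}\,(p^\ell)^k\,S.$$
Insert (11) into $\Pi_{l+1}-\Pi_l=(Q-P)\,p^{k(\ell-1)}S$. Apply (9), measuring $g_\beta$ against $p^{m_0-k}$ and each of the $k$ factors $(t_c-t_q)p^{\ell-1}$ against $p^\ell$. By (10),
$$H(\Pi_l,\Pi_{l+1})=O(|f-f'|\,L^{-k/2}).$$
Summing over the $L$ steps proves the lemma. ∎

Squared Hellinger distance is subadditive over independent observations, and the law of the bag types does not depend on the classifier. For $f\in\mathcal F^{(k-1)}$ with probabilities bounded away from zero, the two data sets therefore have total variation distance
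$$O\big(|f-f^*|\sqrt{n\,m^{2-k}}\big).\tag{12}$$

Suppose first that $n\le c\,m^{s_{\rm fin}-2}\varepsilon^{-2}$. By Lemma A.2(b), we can choose $f\in\mathcal F^{(s_{\rm fin}-1)}$ with $|f-f^*|=3\varepsilon$. For small $c$, this distance equals $\operatorname{err}(f,f^*)$, and (12) is at most $1/3$.

Otherwise, $n\le c\,m^{s^*-2}$ and $s^*>s_{\rm fin}$. Fix $f\in\mathcal F^{(s^*-1)}\setminus\mathcal F^{(\infty)}$, which is interior by Lemma A.2(c). For small $c$, we have $\operatorname{err}(f,f^*)\ge3\varepsilon$, and (12) is again at most $1/3$.

In both cases, no output has error below $\varepsilon$ for both classifiers. The two failure probabilities therefore sum to at least $2/3$. ∎

## E Proof of Proposition 3.4

The design has $s^*=s_{\rm fin}=2$ and no twins. The statement for cross-entropy follows from Theorem 3.2.

For squared error, let $\mu_i(f)$ and $\nu_i(f)$ be the averages of $f_x$ and of $f_x(1-f_x)$ over a bag of type $i$. The off-diagonal entry of the second-order tensor is
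$$w_i(f)=\frac{m\mu_i(1-\mu_i)-\nu_i}{m-1},$$
and its diagonal entries are $\mu_i-w_i$ and $1-\mu_i-w_i$.

Let $\hat\mu_i$ and $\hat w_i$ be the corresponding empirical averages. Up to a positive factor and an additive constant, (2) is
$$\sum_i\frac{n_i}n\big(e_i^2+\gamma\xi_i^2\big),\qquad e_i=\mu_i(f)-\hat\mu_i,\quad\xi_i=w_i(f)-\hat w_i,\tag{13}$$
where $\gamma>0$ depends only on the weights.

Put $\eta=(mn)^{-1/2}$, so that $1/m=o(\eta)$. We have
$$\hat\mu_i-\mu_i(f^*)=O_P(\eta),\qquad\hat w_i=\hat\mu_i(1-\hat\mu_i)+O_P(1/m).$$
Thus (13) is $O_P(\eta^2)$ at $f^*$, and hence also at $\hat f$. With $b_i=1-2\mu_i(f^*)$, the residuals at $\hat f$ satisfy
$$e_i=O_P(\eta),\qquad\xi_i=b_ie_i+o_P(\eta).$$

Suppose that $\hat f\to f^*$ in probability. With probability tending to one, $\hat f$ is then an interior stationary point of (13). Differentiating in $f_x$ gives
$$\sum_iA_{ix}(1+\gamma b_i^2)e_i=o_P(\eta)\quad\text{for every }x.$$
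The left kernel of $A$ is spanned by $\sigma=(1,1,-1,-1)$. Hence, for some $\kappa=O_P(\eta)$,
$$e_i=\frac{\kappa\sigma_i}{1+\gamma b_i^2}+o_P(\eta).$$

Now differentiate in the direction $u=(1,-1,-1,1)$, which leaves every $\mu_i$ fixed. This gives the exact equation $\sum_in_i\xi_i\,\partial_u\nu_i(\hat f)=0$. Since $\partial_u\nu_i=-\sum_xA_{ix}u_xf_x$, it follows that $\kappa B(f^*)=o_P(\eta)$, where
$$B(f^*)=\sum_i\frac{\sigma_ib_i}{1+\gamma b_i^2}\sum_xA_{ix}u_xf^*_x.$$

At $f^*=(\tfrac12+2t,\ \tfrac12+t,\ \tfrac12,\ \tfrac12)$, this rational function equals
$$-\frac{3t^2}{1+9\gamma t^2}+\frac{4t^2}{1+4\gamma t^2}-\frac{t^2}{1+\gamma t^2}=12\gamma t^4+O(t^6).$$
It is therefore nonzero almost everywhere. For almost every $f^*$, we conclude that $\kappa=o_P(\eta)$, and so $e_i=o_P(\eta)$ for every $i$.

However, $\sum_i\sigma_i\mu_i(f)=0$ for every $f$. Hence
$$\eta^{-1}\sum_i\sigma_ie_i=-\eta^{-1}\sum_i\sigma_i\big(\hat\mu_i-\mu_i(f^*)\big).$$
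By the central limit theorem, the right side converges to a nondegenerate Gaussian. This is a contradiction. ∎
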